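# The Limits of Pure Dynamic Programming in Local Search for Universal Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local search for metric universal facility location with $m$ facilities, stopped as soon as no operation saves an $\epsilon$ fraction of the cost. Angel, Thang and Regnault state a constant ratio for this rule with fixed $\epsilon$. We prove unconditionally that no operation searched by a pure dynamic program of size $2^{o(m)}$ achieves this. Such a program uses only $\min$ and $+$, charges each facility once, and is laid out without looking at the cost functions. For programs of polynomial size and fixed $\epsilon$, the best possible ratio is $\Theta(\log m)$, even if facility costs may be scaled. A constant ratio is possible with such programs if and only if $\epsilon\le m^{-\Omega(1)}$.

## 1 Introduction

Local search algorithms for facility location with nonuniform capacities change many facilities at once, and find their moves by dynamic programming. Their analyses compare an exact local optimum with a global one. An actual algorithm stops earlier, when the gains become small, and its running time is bounded through this threshold. We ask how large the threshold can be when the operations may be designed freely.

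**Universal Facility Location** There are $n$ clients $\mathcal C$ and $m$ facilities $\mathcal F$ in a metric $d$, where distinct points may be at distance zero. Facility $i$ has a non-decreasing cost function $f_i:\mathbb N\to\mathbb R_{\ge0}$ with $f_i(0)=0$. A solution $S$ assigns each client to a facility, and $u_i$ is the number of clients assigned to $i$. Its cost $C(S)$ is the total assignment distance $C_s(S)$ plus the facility cost $C_f(S)=\sum_if_i(u_i)$. The minimum cost is $\mathrm{OPT}$, or $\mathrm{OPT}(f)$ when the cost functions vary. We write $\log$ for the binary logarithm.

**Related works** Mahdian and Pál [13] defined the problem and obtained ratio $7.88+\epsilon$, building on Pál, Tardos and Wexler [15]. Vygen [16] reached $6.702+\epsilon$ with a dynamic program on forests. Angel, Thang and Regnault [1] reached $5.83+\epsilon$ with a dynamic program for an operation called `Open-close`, and Bansal, Garg and Gupta [3] reached $5+\epsilon$. The lower bounds we know for the problem are constants: tight examples for particular operations [17, 2], and the hardness factor $1.463$ of Guha and Khuller [8].

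The usual threshold for accepting a move is $\epsilon C(S)/\mathrm{poly}(m)$. The algorithm of [1] uses $\epsilon C(S)$ with constant $\epsilon$, which gives an iteration bound of $\frac1\epsilon\ln\frac{C(S)}{\mathrm{OPT}}$ with no factor $m$. With that rule the stated ratio fails. Take many distant copies of one client served at cost 1 next to an almost free facility. An operation of [1] repairs at most two copies, so the algorithm stops at once. The usual threshold restores the ratio, but loses the iteration bound. The example does not rule out better operations, since one dynamic program on a forest repairs all copies together.

Lower bounds for pure dynamic programs go back to Jerrum and Snir [9]. Jukna and Seiwert [10] studied their approximation power, and Korhonen [12] and Kluk and Nederlof [11] treated independent set and connectivity problems. Bova et al. [4] used expanders against circuits with a similar disjointness condition. We know of no such bound for metric facility location or for the gain of a local search step.

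**Contributions** Let $0<\epsilon\le1/2$ and $k=\log m/\log(1/\epsilon)$. We consider all operations searched by pure dynamic programs of polynomial size, as defined in Section 2.1. The algorithm may scale the facility costs by any factor $\lambda>0$. Theorems 1 and 2 give the following.

1. For fixed $\epsilon$, the best ratio over all operations and all $\lambda$ is $\Theta(\log m)$.
2. A bounded ratio is possible if and only if $\epsilon\le m^{-\Omega(1)}$. In particular, for fixed $0<\delta\le1$, the threshold $\epsilon=m^{-\delta}$ allows ratio $O(1/\delta)$. The factor $m$ in the iteration bound then becomes $m^\delta$.
3. Let $\lambda=1$ and $\epsilon\ge1/m$. Among final solutions with $C_s(S)\le\mathrm{OPT}$, the best ratio is $\Theta(k)$. This inequality holds at exact local optima of the standard `Add` operation [1, Lemma 2].

The lower bounds hold up to program size $2^{m^{1-\delta}}$, and a constant ratio with fixed $\epsilon$ needs size $2^{\Omega(m)}$. They also show that a single pure dynamic program of polynomial size has ratio $\Omega(\log m)$, which tree embeddings attain.

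For general $\epsilon$ and free $\lambda$ a gap remains: we prove $\Omega(\sqrt k+\epsilon k)$, and $O(k)$ when $1/m\le\epsilon\le\log^{-3}m$. Our lower bounds concern the gain that one step can guarantee. They do not bound the number of iterations under other stopping rules.

## 2 Lower Bound and Analysis

### 2.1 Operations

A *program* is a sequence of entries. Each entry has a value, depending on $f$, and a *scope*, which is a set of facilities. There are four kinds of entry.

- A real constant, with empty scope.
- An arbitrary real function of one cost function $f_i$, with scope $\{i\}$.
- The sum of two earlier entries with disjoint scopes. Its scope is their union.
- The minimum of two earlier entries with the same scope, which it inherits.

The last entry has scope $\mathcal F$ and is the output. The *size* is the number of entries.

A *DP operation* associates a program $\Phi_S$ with each metric and each current solution $S$. This association is arbitrary and need not be efficient, but it does not see $f$. The value $\Phi_S(f)$ is the estimated cost after the best move, and is at least the true cost after that move. The *gain* is $C(S)-\Phi_S(f)$. Our lower bound uses only that
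$$\Phi_S(f)\ge\mathrm{OPT}(f)\quad\text{for all }f.\tag{1}$$

Several operations combine into one by taking a minimum. Hence an algorithm that looks at $f$ to select a program from a list is also covered, with the total size of the list.

The recursion for `Open-close` [1, Lemma 1] is a program of polynomial size, once $C(S)$ is added to its value and infeasible entries are dropped. The same holds for the pivot operations of [13, 16] with unit demands. A fixed allocation with its optimal assignment needs $O(m)$ entries, because its connection cost is a constant. This covers `Add` and swaps of bounded size.

### 2.2 The Local Search Algorithm

Fix a DP operation, $0<\epsilon\le1/2$ and $\lambda>0$. The algorithm works with the cost functions $\lambda f_i$. It starts from an arbitrary solution, and moves as long as the cost is positive and the gain is at least an $\epsilon$ fraction of it. Thus it may return any *stable* solution, that is, any $S$ with
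$$\Phi_S(\lambda f)>(1-\epsilon)\bigl(C_s(S)+\lambda C_f(S)\bigr).$$
Its *ratio* is the supremum of $C(S)/\mathrm{OPT}(f)$ over the stable solutions of instances with $m$ facilities.

### 2.3 The Analysis

**Strategy** We hide in an expander a sparse set of nearby pairs, each formed by an expensive facility and a free replacement. A small program must treat many such instances by the same partition of the facilities into small parts. We paste together parts of independent instances. This preserves the estimated gain on average but separates almost all pairs, contradicting (1).

The first lemma is a many-part form of the standard decomposition of monotone circuits.

**Lemma 1.** *Let $\Phi$ be a program of size at most $\sigma$, let $w\ge1$, and let $q=\lfloor m/w\rfloor+1$. Then $\Phi$ is the minimum of at most $(\sigma+1)^q$ functions of the form $\sum_{b=1}^q\psi_b$. In each of them, $\psi_b$ depends only on the cost functions in a set $F_b$, and $F_1,\dots,F_q$ partition $\mathcal F$ into possibly empty sets of size at most $2w$.*

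*Proof.* A *derivation* is a tree obtained by unfolding the output, keeping both arguments of each sum and one argument of each minimum. Its value is the sum of its leaves, and $\Phi$ is the least value of a derivation. Each facility occurs in exactly one leaf.

Mark the nodes of a derivation from the bottom up. The *free set* of a node is its scope minus the scopes of its marked proper descendants. Mark a node if its free set has at least $w$ elements, and always mark the root. The free set of an inner node is the union of the free sets of its unmarked children, so every free set has size at most $2w$. The free sets of the marked nodes partition $\mathcal F$, so at most $q$ nodes are marked. Cutting above these nodes splits the derivation into pieces, each of whose leaves involve only the corresponding free set.

The *signature* is the set of entries at the marked nodes other than the root. Their scopes are nonempty. Two of these scopes are disjoint unless one node is below the other, and then the inclusion is strict. So the signature determines the free sets and which pieces hang from which. Consequently, corresponding pieces of derivations with the same signature can be exchanged, and the result is a derivation.

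For a given signature, let $\psi_b$ be the least value of the $b$-th piece over all derivations with that signature, and pad with zero functions up to $q$. Then $\sum_b\psi_b\ge\Phi$, with equality for the signature of an optimal derivation. There are at most $(\sigma+1)^q$ signatures. $\square$

Let $\sigma$ bound the size of the programs on instances with $m$ facilities and at most $m$ clients, and put $r=m/\log(\sigma+1)\le m$. Until Theorem 1, assume that $r$ exceeds a large absolute constant and that $\epsilon\ge r^{-1/100}$. Set
$$\theta=\frac{\epsilon}{60},\quad \ell=\Bigl\lceil\log\frac1\theta\Bigr\rceil,\quad P=\frac{\log r}{40},\quad a=\Bigl\lfloor\frac m{\sqrt r}\Bigr\rfloor,\quad \mu=\Bigl\lfloor\frac m2\Bigr\rfloor-1,\quad w=\frac{\theta\mu}2 .$$
Then $w\ge1$, $q=\lfloor m/w\rfloor+1\le6/\theta$, and
$$q^2a\,16^{2(P+\ell)+1}\le\theta\mu,\qquad q\ln\bigl(2(\sigma+1)^q\bigr)\le\theta a,\qquad 2\le P\le\frac{\mu}{2a}.\tag{2}$$
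Indeed, in the first two inequalities the left side divided by the right side is $O(\theta^{-11}r^{-3/10})$ and $O(\theta^{-3}r^{-1/2})$ respectively, while $1/\theta\le60r^{1/100}$. For the last, $\mu/a=\Omega(\sqrt r)$.

**The instances** Let $H$ be a 16-regular graph on $\mu$ vertices whose nontrivial adjacency eigenvalues have absolute value at most 8. Since $2\sqrt{15}<8$, Friedman's theorem [7] provides one for every large $\mu$. A *random pair* $(x,y)$ consists of a uniform vertex $x$ and the end $y$ of an $\ell$-step random walk from $x$. For vertex sets $A,A'$ of densities $\alpha,\alpha'$, the expander mixing lemma gives
$$\Pr[x\in A,\ y\in A']\le\alpha\alpha'+2^{-\ell}\sqrt{\alpha\alpha'}.\tag{3}$$

Use the shortest-path metric of $H$. At every vertex $v$, place one client and two facilities $s_v,t_v$. Fix $L\in[0,\epsilon Pa/4]$ and add one more client $z$. The remaining two or three facilities have zero cost. One is at distance $L$ from $z$, and the others are at $z$. All these extra points are at distance $\mu+P+L$ from every vertex of $H$.

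The solution $S$ assigns the client at $v$ to $s_v$, and assigns $z$ to the facility at distance $L$. The metric and $S$ are now fixed, and so is the program $\Phi=\Phi_S$.

Call a facility *dear* if its cost function is $u\mapsto Pu$, and *cheap* if it is $u\mapsto P\max\{u-1,0\}$. For vertex sets $X,Y$, define cost functions $g^{X,Y}$ as follows.

- Facility $s_v$ is dear if $v\in X$, and cheap otherwise.
- Facility $t_v$ is cheap if $v\in Y$, and dear otherwise.

Under $g^{X,Y}$, the solution $S$ costs $P|X|+L$. Let $N(X,Y)$ be the number of $x\in X$ with $d(x,Y)<P$.

**Lemma 2.** *For all $X,Y$, we have $P|X|-\Phi(g^{X,Y})\le P\cdot N(X,Y)$.*

*Proof.* The function $\varphi(v)=\min\{P,d(v,Y)\}$ is 1-Lipschitz and vanishes on $Y$. Take any solution. At each cheap facility that serves clients of $H$, select one of them. A selected client at $v$, served at $v'$, travels at least $\varphi(v)-\varphi(v')$. Any other client at a vertex $v$ accounts for at least $P\ge\varphi(v)$, either in facility cost or by leaving $H$. So the total cost is at least
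$$\sum_v\varphi(v)-\sum_{v'\notin X}\varphi(v')-\sum_{v'\in Y}\varphi(v')=\sum_{x\in X}\varphi(x)\ge P\bigl(|X|-N(X,Y)\bigr).$$
Now apply (1). $\square$

A *sample* $\omega$ is a sequence of $a$ independent random pairs. Let $X(\omega)$ and $Y(\omega)$ be the sets of their first and second vertices, and let $g^\omega=g^{X(\omega),Y(\omega)}$. A pair is *repeated* if it has the same first vertex, or the same second vertex, as an earlier pair. The sample is *clean* if at most $a/P$ pairs are repeated.

The expected number of repeated pairs is at most $a^2/\mu$. By Markov's inequality and (2), a sample is clean with probability at least $1/2$. A clean sample has $|X(\omega)|\ge a/2$.

**Lemma 3.** *For some clean sample $\omega$, the gain $P|X(\omega)|+L-\Phi(g^\omega)$ is less than $\epsilon Pa/2$.*

*Proof.* Suppose not. By Lemma 1, there are a function $\sum_b\psi_b\ge\Phi$, with parts $F_1,\dots,F_q$, and a set $\mathcal M$ of clean samples on which it equals $\Phi$, such that
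$$\Pr[\mathcal M]\ge\frac1{2(\sigma+1)^q}.$$
Put $\gamma_b(g)=\sum_{i\in F_b}g_i(u_i)-\psi_b(g)$. This depends only on the cost functions in $F_b$. By Lemma 2, and by our supposition together with $L\le\epsilon Pa/4$,
$$\sum_b\gamma_b(g^{X,Y})\le P\cdot N(X,Y)\ \text{ for all }X,Y,\qquad\sum_b\gamma_b(g^\omega)\ge\frac{\epsilon Pa}4\ \text{ for }\omega\in\mathcal M.\tag{4}$$

Draw independent samples $\omega^1,\dots,\omega^q$, and let $\mathcal E$ be the event that all lie in $\mathcal M$. Define
$$\hat X=\bigcup_b\{x\in X(\omega^b):s_x\in F_b\},\qquad\hat Y=\bigcup_b\{y\in Y(\omega^b):t_y\in F_b\}.$$
On $F_b$, the cost functions $g^{\hat X,\hat Y}$ agree with $g^{\omega^b}$. Given $\mathcal E$, every $\omega^b$ has the distribution of a sample conditioned on $\mathcal M$. Linearity of expectation and (4) therefore give
$$\mathbb E[N(\hat X,\hat Y)\mid\mathcal E]\ge\epsilon a/4=15\theta a.\tag{5}$$

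We now bound this expectation from above. List the $qa$ pairs in a fixed order. A pair $(x,y)$ of $\omega^b$ is *bad* if $s_x,t_y\in F_b$, or if $x$ is at distance less than $2(P+\ell)$ from the first vertex of an earlier pair. Let $B$ be the number of bad pairs.

We claim that $N(\hat X,\hat Y)\le2B$. For each counted vertex $x$, choose a pair $(x,y)$ that puts $x$ into $\hat X$, and a pair $(x',y')$ that puts into $\hat Y$ a vertex $y'$ with $d(x,y')<P$. At most $B$ of the chosen pairs $(x,y)$ are bad. If $(x,y)$ is not bad, the two pairs are different members of the list. As $d(x,x')<P+\ell$, the pair $(x',y')$ then comes later and is bad, and we charge $x$ to it. No pair is charged twice: the two vertices would be at distance less than $2(P+\ell)$, making the later of their pairs bad. This proves the claim.

Let $\alpha_b$ and $\alpha_b'$ be the densities of $\{v:s_v\in F_b\}$ and $\{v:t_v\in F_b\}$. Each is at most $2w/\mu=\theta$, and $\sum_b\alpha_b=\sum_b\alpha'_b=1$. A ball of radius $\rho$ in $H$ has at most $16^{\rho+1}$ vertices. So by (3), given all earlier pairs and without conditioning on $\mathcal E$, a pair of $\omega^b$ is bad with probability at most
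$$\pi_b=\alpha_b\alpha_b'+\theta\sqrt{\alpha_b\alpha_b'}+qa\,16^{2(P+\ell)+1}/\mu .$$
By (2), $\sum_b\pi_b\le3\theta$. Hence
$$\mathbb E[e^B]\le\prod_b\bigl(1+(e-1)\pi_b\bigr)^a\le e^{6\theta a}.$$
Jensen's inequality and (2) now give
$$\mathbb E[B\mid\mathcal E]\le\ln\frac{\mathbb E[e^B]}{\Pr[\mathcal E]}\le6\theta a+q\ln\bigl(2(\sigma+1)^q\bigr)\le7\theta a.$$
Thus $\mathbb E[N(\hat X,\hat Y)\mid\mathcal E]\le14\theta a$, contradicting (5). $\square$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $0<\epsilon\le1/2$ and $\lambda>0$. Consider a DP operation of size at most $\sigma$ on instances with $m$ facilities and at most $m$ clients, and put*
$$k_\sigma=\frac{\log\bigl(m/\log(\sigma+1)\bigr)}{\log(1/\epsilon)}.$$
*Then the ratio of the local search algorithm is at least*
$$c\cdot\max\Bigl\{\frac{k_\sigma}{1+\lambda},\ \epsilon k_\sigma,\ \lambda\Bigr\}.$$
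*The first term is witnessed by a stable solution with $C_s(S)=0$.*

*Proof.* If $r$ is below the absolute constant, or $\epsilon<r^{-1/100}$, then $k_\sigma=O(1)$. The first two terms then follow from an instance with one client, all distances zero and $f_i(u)=u$, where every solution is stable and has ratio 1.

Otherwise take $\omega$ from Lemma 3 and let $f=g^\omega/\lambda$. The scaled cost of $S$ is at least $Pa/2$, so $S$ is stable. For each pair $(x,y)$ that is not repeated, move the client at $x$ to $t_y$. Also serve $z$ at distance zero. At most $a/P$ dear facilities remain in use, so $\mathrm{OPT}(f)\le a\ell+a/\lambda$. Therefore
$$\frac{C(S)}{\mathrm{OPT}(f)}\ge\frac{Pa/(2\lambda)+L}{a\ell+a/\lambda}\ge\frac{P/2+\lambda L/a}{\ell(1+\lambda)}.$$
For $L=0$ this is $P/(2\ell(1+\lambda))$. For $L=\epsilon Pa/4$ it is at least $\epsilon P/(4\ell)$. Since $\ell\le8\log(1/\epsilon)$, we have $P/\ell\ge k_\sigma/320$, which gives the first two terms.

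For the third, take one client served by a facility of zero cost at distance $\lambda$. Place all other facilities at the client, with $f_i(u)=u$. This solution is optimal after scaling, hence stable, and its ratio is at least $\lambda$. $\square$

If $\sigma\le2^{m^{1-\delta}}$ for fixed $\delta>0$, then $k_\sigma=\Omega(k)$. Distinguishing $\lambda\le\sqrt k$ from $\lambda>\sqrt k$ gives ratio $\Omega(\sqrt k+\epsilon k)$ for every $\lambda$. The hard instances have convex costs and can be solved by minimum-cost flow, so the obstacle lies in the method of search.

**Corollary 1.** *Suppose that every metric with $m$ facilities and at most $m$ clients has a program of size at most $\sigma$ with $\mathrm{OPT}(f)\le\Phi(f)\le\rho\cdot\mathrm{OPT}(f)$ for all $f$. Then $\rho=\Omega\bigl(\log(m/\log(\sigma+1))\bigr)$.*

*Proof.* Use these programs as a DP operation with $\epsilon=1/2$ and $\lambda=1$. A stable solution has $C(S)<2\Phi(f)\le2\rho\cdot\mathrm{OPT}(f)$. Apply Theorem 1. $\square$

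## 3 Algorithm and Analysis

### 3.1 Operations

Assume $1/m\le\epsilon\le1/2$. We use trees with $O(m)$ vertices that contain $\mathcal F$ and satisfy $d_T\ge d$ on $\mathcal F$. Two lists of such trees, both of polynomial length, are fixed from the metric.

- The list $\mathcal T_1$ carries a distribution with $\mathbb E[d_T(i,i')]\le O(\log m)\,d(i,i')$ for all facilities $i,i'$ [6, 5].
- Say that $T$ *preserves* $i$ if $d_T(i,i')\le\beta\,d(i,i')$ for all $i'\in\mathcal F$. For some $1\le\beta=O(k)$, Mendel and Naor [14, Theorem 3.2 and the proof of Lemma 2.1] give a random tree that preserves each facility with probability at least $m^{-1/(2k)}=\sqrt\epsilon$. By Chernoff's bound, $O(\epsilon^{-1/2}\log m)$ samples give a list $\mathcal T_2$ in which each facility is preserved by at least a fraction $p=\sqrt\epsilon/2$ of the trees.

In every tree, attach each client $j$ as a leaf to a nearest facility $i_j$, by an edge of length $d(j,i_j)$. For any facility $t$ we have $d(i_j,t)\le2d(j,t)$. So the bound for $\mathcal T_1$ extends to client–facility pairs, and $d_T(j,t)\le3\beta\,d(j,t)$ whenever $T$ preserves $t$.

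Lowering the connection cost needs one more tool. New capacity may help only through a long chain of reassignments, and a tree of $\mathcal T_2$ may preserve few links of that chain. The next lemma lets us credit the saving to single clients, before the new capacity is known. The numbers it uses are the marginal costs of the successive shortest path algorithm.

Let $U$ consist of $u_i$ *slots* at each facility $i$. For $X\subseteq\mathcal C$, let $W(X)$ be the minimum cost of matching $X$ into $U$. Note that $W(\mathcal C)\le C_s(S)$.

**Lemma 4.** *From $d$ and $S$ one can compute in polynomial time numbers $\xi_j\ge0$, for $j\in\mathcal C$, such that the following hold, where $\xi(X)=\sum_{j\in X}\xi_j$.*

*(i) $\xi(\mathcal C)=W(\mathcal C)$, and $W(X)\le\xi(X)$ for all $X\subseteq\mathcal C$.*

*(ii) For every $Z\subseteq U$, some minimum-cost matching $M$ of $Z$ into $\mathcal C$ covers a set $X$ of clients with $\xi(X)\le d(M)$.*

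*Proof.* For $\tau\ge0$, let $M_\tau(X,Z)$ be the matching between $X$ and $Z$ that minimizes $d(M)-\tau|M|$. Break ties by least secondary weight, where the edges have distinct powers of 2 as secondary weights. The minimizer is then unique.

Put $\nu=\min\{|X|,|Z|\}$. The function $\tau\mapsto\min_M\bigl(d(M)+\tau(\nu-|M|)\bigr)$ is piecewise linear and vanishes at 0. For large $\tau$ it is the minimum cost of a matching of size $\nu$. Integrating its slope shows that this cost equals
$$\int_0^\infty\bigl(\nu-|M_\tau(X,Z)|\bigr)\,d\tau.\tag{6}$$

We use three standard exchange properties.

(a) A client of $X$ covered by $M_\tau(\mathcal C,U)$ is covered by $M_\tau(X,U)$.

(b) A client covered by $M_\tau(\mathcal C,Z)$ is covered by $M_\tau(\mathcal C,U)$.

(c) For $\tau<\tau'$, a client covered by $M_\tau(\mathcal C,Z)$ is covered by $M_{\tau'}(\mathcal C,Z)$.

In each case, a violating client is the end of a path component of the symmetric difference of the two matchings. In (a) all clients of this path lie in $X$, and in (b) all its slots lie in $Z$. So the path can be flipped in either matching. The two flips have opposite effects, contradicting uniqueness. The same argument proves (c) when the path has even length. If its length is odd, let $\Delta$ be the length of its $M_\tau$-edges minus that of its $M_{\tau'}$-edges. Optimality of the two matchings gives $\Delta\le\tau$ and $\Delta\ge\tau'$, a contradiction.

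Let $\xi_j$ be the measure of the set of $\tau$ for which $M_\tau(\mathcal C,U)$ leaves $j$ uncovered. It can be computed from the best matchings of sizes $0,\dots,n$. Part (i) follows from (6) and (a).

For (ii), let $M=M_\tau(\mathcal C,Z)$ for large $\tau$, and let $X$ be its set of clients. By (c) and (b), for every $\tau$ at least $|M_\tau(\mathcal C,Z)|$ clients of $X$ are covered by $M_\tau(\mathcal C,U)$. Since $|X|=|Z|$, formula (6) gives $\xi(X)\le d(M)$. $\square$

In each of the following operations, clients and facilities choose integer supplies that sum to zero. The estimated cost is the sum of the stated prices plus the cost of routing the supplies in $T$.

- `Rebuild`$(T)$, for $T\in\mathcal T_1$. Every client supplies 1. Facility $i$ supplies $-v$ at price $f_i(v)$, where $0\le v\le n$.
- `Pivot`$(T)$, for $T\in\mathcal T_2$. Clients supply 0. Facility $i$ supplies $u_i-v$ at price $f_i(v)$, where $0\le v\le n$, and the constant $C_s(S)$ is added. This is Vygen's operation [16].
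- `Multi-add`$(T)$, for $T\in\mathcal T_2$. Client $j$ supplies 1 at price 0, or supplies 0 at price $\xi_j$. Facility $i$ supplies $-v$ at price $f_i(u_i+v)$, where $0\le v\le n$. The clients with supply 0 are matched optimally into $U$.

Each estimate is at least the true new cost, by the triangle inequality, $d_T\ge d$, the monotonicity of $f_i$ and Lemma 4(i).

The flow on an edge of $T$ is the total supply below it, which lies in $[-n,n]$. As in [16], keep one entry for each subtree and each attainable total, and merge children one at a time. This gives a program of size $O((m+n)n^2)$. Our DP operation is the minimum of all these programs.

### 3.2 The Analysis

Let $S^*$ be any solution, with loads $u^*$. As in [1], put $\mathcal F^+=\{i:u_i>u_i^*\}$ and $\mathcal F^-=\{i:u_i<u_i^*\}$. We abbreviate the costs of $S$ by $C_s,C_f,C$ and those of $S^*$ by $C_s^*,C_f^*$.

**Lemma 5.** *Some `Multi-add` has gain at least $p\,(C_s-C_f^*-7\beta C_s^*)$.*

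*Proof.* Let $Z\subseteq U$ contain $\min\{u_i,u_i^*\}$ slots at each $i$. Let $Z'$ contain $u_t^*-u_t$ new slots at each $t\in\mathcal F^-$. View $S^*$ as a perfect matching $M^*$ between $\mathcal C$ and $Z\cup Z'$. Take $M$ and $X$ from Lemma 4(ii). Then $\xi(X)\le d(M)\le C_s^*$.

The paths of $M\triangle M^*$ match $\mathcal C\setminus X$ with $Z'$. If $t(j)$ is the facility reached from $j$, then $\sum_{j\notin X}d(j,t(j))\le2C_s^*$. For $t\in\mathcal F^-$ put
$$\Gamma_t=\sum_{j\notin X:\ t(j)=t}\bigl(\xi_j-3\beta\,d(j,t)\bigr)-f_t(u_t^*).$$
Then $\sum_t\Gamma_t\ge W(\mathcal C)-C_s^*-6\beta C_s^*-C_f^*$.

Given $T$, take every preserved $t$ with $\Gamma_t>0$, raise its capacity to $u_t^*$, and send it the clients with $t(j)=t$. The gain is at least $C_s-W(\mathcal C)$, which is nonnegative, plus the sum of these $\Gamma_t$. Its average over $\mathcal T_2$ is therefore at least $p\,\bigl(C_s-W(\mathcal C)+\sum_t\Gamma_t\bigr)$. $\square$

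**Lemma 6.** *Some `Pivot` has gain at least $\frac p{14}\bigl(C_f-7C_f^*-2\beta(C_s+C_s^*)\bigr)$.*

*Proof.* We use a transfer in the style of [15, 13], and show that its moves fall into few classes that can each be performed at once.

By [13], there is an integral flow $y$ of cost at most $C_s+C_s^*$ in which each $s\in\mathcal F^+$ sends $u_s-u_s^*$ units and each $t\in\mathcal F^-$ receives $D_t=u_t^*-u_t$ units. Its support is a forest with edges between $\mathcal F^+$ and $\mathcal F^-$. Root each component in $\mathcal F^-$. For $s\in\mathcal F^+$, let $y_s^\uparrow$ be the flow to its parent and $y_s^\downarrow$ the total flow to its children. Call $s$ *dominant* if $y_s^\uparrow\ge y_s^\downarrow$.

For each $t\in\mathcal F^-$ we define *stars*, which are moves whose units all leave or all enter one center.

1. Order the non-dominant children of $t$ as $s_1,\dots,s_h$ by non-decreasing $y^\uparrow$. For $i<h$, a star centered at $s_i$ sends $y(s_i,t')$ units to each child $t'$ of $s_i$. It sends its other $y_{s_i}^\uparrow$ units to the children $t'$ of $s_{i+1}$, at most $y(s_{i+1},t')$ to each. This is possible because $y_{s_i}^\uparrow\le y_{s_{i+1}}^\uparrow<y_{s_{i+1}}^\downarrow$.
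2. A star centered at $s_h$ sends its units according to $y$. So does a star centered at the dominant child with $y^\uparrow>D_t/2$, if there is one.
3. Every other dominant child $s$ has at most $2y_s^\uparrow\le D_t$ units to send, and together they have at most $2D_t$. Starting from singletons, merge two groups of these children whenever their total is at most $D_t$. At most three groups remain, since four would total more than $2D_t$. Each group sends all its units to $t$, in a star centered at $t$.

Each $s\in\mathcal F^+$ is lowered to $u_s^*$ by exactly one star. Each $t\in\mathcal F^-$ belongs to at most five of its own stars and two of its grandparent's, and receives at most $D_t$ units in each. So the decreases in facility cost, summed over all stars, are at least
$$\sum_{s\in\mathcal F^+}\bigl(f_s(u_s)-f_s(u_s^*)\bigr)-7\sum_{t\in\mathcal F^-}\bigl(f_t(u_t^*)-f_t(u_t)\bigr)\ge C_f-7C_f^*.$$

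Route all stars along the forest. The parent edge of a dominant $s$ carries at most $2y_s^\uparrow$ units, and its child edges carry at most their $y$-flow. An edge at $s_i$ carries its own $y$-flow, and at most as much again from $s_{i-1}$. Hence the transport costs of the stars in the metric $d$ sum to at most $2(C_s+C_s^*)$.

Let the *value* of a star be its decrease in facility cost minus $\beta$ times its transport cost. The values sum to at least $C_f-7C_f^*-2\beta(C_s+C_s^*)$.

There are seven kinds of star: two in Step 1 according to the parity of $i$, two in Step 2, and three in Step 3. Split each kind according to whether the depth of $t$ is 0 or 2 modulo 4. In each of the resulting 14 classes, the stars involve disjoint sets of facilities. So `Pivot`$(T)$ can perform together all stars of one class that have positive value and a center preserved by $T$. It gains at least the sum of their values. Averaging over the classes and over $\mathcal T_2$ proves the lemma. $\square$

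**Theorem 2.** *Let $1/m\le\epsilon\le1/2$. The DP operation of Section 3.1 has size polynomial in $m$ and $n$, and every stable solution $S$ satisfies the following.*

*(a) If $\lambda=1$, then $C(S)=O(\log m)\cdot\mathrm{OPT}$.*

*(b) If $\lambda=1$ and $C_s(S)\le\mathrm{OPT}$, then $C(S)=O(k)\cdot\mathrm{OPT}$.*

*(c) If $\lambda=\beta$, $\epsilon\le\log^{-3}m$ and $m$ is large enough, then $C(S)=O(k)\cdot\mathrm{OPT}$.*

*Proof.* Let $S^*$ be optimal for the unscaled costs. For some $T\in\mathcal T_1$, the estimate of `Rebuild`$(T)$ is at most $C_f^*+O(\log m)\,C_s^*$. By stability, $C$ is less than twice this. This proves (a).

Put $\eta=\epsilon/p=2\sqrt\epsilon$. Lemmas 5 and 6, applied to the scaled costs, give for a stable solution
$$C_s\le\lambda C_f^*+7\beta C_s^*+\eta(\lambda C_f+C_s),\tag{7}$$
$$\lambda C_f\le7\lambda C_f^*+2\beta(C_s+C_s^*)+14\eta(\lambda C_f+C_s).\tag{8}$$

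For (b), if $\epsilon\ge56^{-2}$ then $k=\Omega(\log m)$ and (a) applies. Otherwise $14\eta\le1/2$. Adding $C_s\le\mathrm{OPT}$ to (8) gives $C\le(8+4\beta)\,\mathrm{OPT}+C/2$.

For (c), we have $\eta\beta=O(\log^{-1/2}m)$, so $\eta\le\eta\beta\le1/100$ for large $m$. Then (7) and (8) give
$$C_s\le7\beta\,\mathrm{OPT}+0.01\,C,\qquad C_f\le7\,\mathrm{OPT}+2C_s+0.14\,C.$$
Hence $C\le(7+21\beta)\,\mathrm{OPT}+0.17\,C$. Since $\beta=O(k)$, parts (b) and (c) follow. $\square$

For fixed $0<\delta\le1$ and $\epsilon=m^{-\delta}$, part (c) gives ratio $O(1/\delta)$ after at most $m^\delta\ln\bigl(\beta\,C(S_0)/\mathrm{OPT}\bigr)$ iterations from any initial solution $S_0$. The same operation keeps this ratio under every smaller threshold. Conversely, by Theorem 1, a bounded ratio with programs of polynomial size forces $k=O(1)$, that is, $\epsilon\le m^{-\Omega(1)}$.

## References

1. E. Angel, N. K. Thang, and D. Regnault. Improved local search for universal facility location. *J. Combinatorial Optimization*, 29(1):237–246, 2015.
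2. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *Proc. ESA*, pages 133–144, 2012.
3. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *Proc. FSTTCS*, article 24, 2018.
4. S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.
5. M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *Proc. FOCS*, 1998.
6. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Computer and System Sciences*, 69(3):485–497, 2004.
7. J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910), 2008.
8. S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31(1):228–248, 1999.
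9. M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3):874–897, 1982.
10. S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM J. Computing*, 49(1), 2020.
11. K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.
12. T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. In *Proc. ICALP*, 2021.
13. M. Mahdian and M. Pál. Universal facility location. In *Proc. ESA*, pages 409–421, 2003.
14. M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. European Mathematical Society*, 9(2):253–275, 2007. Numbering as in arXiv:cs/0511084.
15. M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. In *Proc. FOCS*, pages 329–338, 2001.
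16. J. Vygen. From stars to comets: Improved local search for universal facility location. *Operations Research Letters*, 35(4):427–433, 2007.
17. J. Zhang, B. Chen, and Y. Ye. A multiexchange local search algorithm for the capacitated facility location problem. *Mathematics of Operations Research*, 30(2):389–403, 2005.
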